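# Provably Optimal Node IDs for Directed Multigraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of computing unique node IDs in a Graph Neural Network (GNN) with ego IDs, port numbering, and reverse message passing. Egressy et al. (2024) proved that such IDs can be computed. On $n$ nodes, their construction reaches distance $D$ from the ego using $D$ layers and IDs of about $D\log n$ bits. We find the optimum at every depth $T\ge D$. Let
$$k=\left\lceil \frac{D}{\max\{1,\lfloor (T-D)/2\rfloor\}}\right\rceil .$$
For fixed $D$ and $T$, the smallest possible range of IDs has size $\Theta(n^k)$. Uniformly over all $D\le n/132$ and $T\ge D$, the optimal ID length is $\Theta(\log n+k\log(n/D))$ bits, and the entire hidden state of a node can be kept within this bound.

In particular, $\lceil(1+\varepsilon)D\rceil$ layers suffice for states of $O(\varepsilon^{-1}\log n)$ bits. The lower bounds hold for networks of unlimited width and precision.

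## 1 Introduction

Unique node IDs are a standard route to expressive GNNs: given IDs, a sufficiently deep and wide message-passing network is universal (Loukas 2020). Egressy et al. (2024) showed that a network can compute the IDs itself on every connected directed multigraph. It needs three adaptations, namely reverse message passing (Jaume et al. 2019), port numbering (Sato et al. 2019), and ego IDs (You et al. 2021). We follow them in calling such a network a *Multi-GNN*. Their guarantee that any directed subgraph pattern can be detected is a corollary of this theorem.

Their ID for a node lists the ports along a shortest path from the ego. It can have $\Theta(n\log n)$ bits, although $\log n$ bits suffice to tell $n$ nodes apart. Every later layer that handles IDs has to carry these bits. At the other extreme, a classical distributed procedure numbers the nodes from $1$ to $n$. It uses three times as many rounds, and a parent must send a different offset to each child.

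This paper determines the whole trade-off between these two methods. It also shows that a parent can serve all its children from one short hidden state.

| Method | Layers | ID length in bits |
|---|---|---|
| Egressy et al. (2024) | $D$ | $O(D\log n)$ |
| Classical tree numbering | $3D$ | $\lceil\log n\rceil$ |
| Theorem 4.3 (fixed $D,T$) | any $T\ge D$ | $k\log n\pm O(1)$, optimal |
| Theorem 4.4 ($D\le n/132$) | any $T\ge D$ | $\Theta(\log n+k\log(n/D))$, optimal |

**Our contributions.** (1) We strengthen the node ID theorem of Egressy et al. by finding the exact exponent of the optimal ID range at every depth. (2) We determine the optimal ID length and hidden state size up to absolute constants. Any fixed percentage of extra layers reduces the worst-case state size from $\Theta(n\log n)$ bits in their construction to $O(\log n)$ bits. (3) We prove the matching lower bounds with a new family of graph covers. Up to a constant factor in the length, they hold even on connected graphs of diameter at most $D$, the setting of the original algorithm. (4) We give a variant that uses only max aggregation of short messages.

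## 2 Related Work

Several papers build on Egressy et al. (2024). Bilgi and Atasu (2026) replace port numbers by a permutation-equivariant two-stage aggregation. Ganesan (2026) determines which adaptations, and how many layers, are needed for particular shared-attribute and cycle predicates. Soeteman et al. (2026) study what GNNs can express when IDs are part of the input. Our question is how short the computed IDs can be.

In distributed computing, the task is known as naming an anonymous network with a leader. The classical solution builds a breadth-first tree, collects subtree sizes, and hands out intervals (see Aspnes 2020). The closest earlier study is by Fraigniaud et al. (2001). They give labeling algorithms with short labels and asymptotically optimal time and message complexity, and they prove trade-offs between label quality and efficiency. The trade-off studied here takes place entirely between $D$ and $3D$ rounds. We know of no earlier determination of the label range as a function of $T-D$.

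Randomness changes the problem. Random features give IDs that are unique with high probability (Abboud et al. 2021), and on sufficiently dense random graphs one deterministic round suffices (Rybicki et al. 2026). We consider deterministic networks that must succeed on every input.

Our proofs use several known tools. The upper bounds apply classical interval numbering locally. They combine it with the separate treatment of a heaviest child (Sleator and Tarjan 1983) and the hash functions of Fredman, Komlós, and Szemerédi (1984). The lower bounds use covers and views (Angluin 1980; Yamashita and Kameda 1996), with covers described by permutations (Gross and Tucker 1977).

## 3 Background

### 3.1 Directed Multigraphs and Ports

We write $[m]=\{1,\dots,m\}$, and logarithms have base 2. An input is a directed multigraph with one ego node $r$ and a port numbering. Each node numbers its distinct out-neighbors $1,2,\dots$, and separately numbers its distinct in-neighbors. An edge $e$ carries the pair $P(e)$ of ports given to it by its endpoints. Walks may traverse edges in either direction, and distances are defined accordingly.

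A *link* at $v$ is a neighbor of $v$ together with a direction in which they are joined. We give it the *label* $2p-1$ if it has out-port $p$ at $v$, and $2p$ if it has in-port $p$. The labels at $v$ are distinct and at most $2\deg(v)\le 2n$, where $\deg(v)$ counts distinct neighbors.

### 3.2 Multi-GNNs and Node IDs

A Multi-GNN starts with $h^{(0)}(r)=1$ and $h^{(0)}(v)=0$ for $v\neq r$. Layer $t$ computes
$$
\begin{aligned}
a_{in}(v)&=\mathrm{Agg}^{(t)}_{in}\{\!\{(h^{(t-1)}(u),P(e)) : e=(u,v)\}\!\},\\
a_{out}(v)&=\mathrm{Agg}^{(t)}_{out}\{\!\{(h^{(t-1)}(u),P(e)) : e=(v,u)\}\!\},\\
h^{(t)}(v)&=\mathrm{Update}^{(t)}\big(h^{(t-1)}(v),a_{in}(v),a_{out}(v)\big).
\end{aligned}
$$
The output at a node is a function of its last state. All these functions are arbitrary and may depend on $n$, $D$, and $T$. As in the theorem of Egressy et al., no further input features are assumed.

In our constructions, a node uses only its own state and the *set* of triples (neighbor's state, label at this end, label at the other end). For given parameters there are finitely many such triples. Each layer can therefore be realized exactly by a one-hot encoding, sum or max aggregation, and a ReLU network acting as a lookup table.

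Let $R(n,D,T)$ be the least $R$ for which some $T$-layer Multi-GNN has the following property. On every input with at most $n$ nodes, the nodes within distance $D$ of the ego output pairwise distinct elements of $[R]$.

Let $R^{\mathrm{diam}}(n,D,T)$ be the same quantity when inputs are restricted to connected graphs of diameter at most $D$. A complete graph shows that
$$n\le R^{\mathrm{diam}}(n,D,T)\le R(n,D,T).\tag{1}$$

## 4 Methods

We first describe the tool behind the upper bounds, then the graphs behind the lower bounds, and then the main theorems. The proofs are in Appendix A.

### 4.1 Window Numbering

All our networks grow a breadth-first tree. The ego has depth $0$. In layer $d\le D$, each unreached node with a neighbor of depth $d-1$ takes depth $d$. Among its links to such neighbors, it chooses the one with the largest label as its parent link, and it stores the labels at both ends.

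A node recognizes a child on a link when the label at the far end is the one that the far node chose. Each child is thus recognized on exactly one link, even in the presence of parallel or opposite edges.

A *window* of height $b'$ consists of a tree node, called its *head*, and the descendants at most $b'$ levels below it. Numbering a window requires a pass up and a pass down. The windows along a path can all share the same delay, because a lower window makes its upward pass while the numbers from above are still on their way.

**Proposition 4.1.** *Fix a depth $d_0$ and integers $1\le b'\le b$. Consider the windows of height $b'$ with heads at depth $d_0$. Mark some of their nodes by a rule that depends only on a node's depth and the height of its subtree within the window. Let $\gamma\in\{1,7\}$.*

*A Multi-GNN can give the $x$ marked nodes of each window distinct integers in $[0,x^\gamma)$, so that a node of depth $d$ knows its number after layer $d+2b$. A marked head receives $0$. For $\gamma=7$, states of $O(\log n)$ bits suffice.*

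The case $\gamma=1$ is classical interval numbering, in which a parent stores an offset for every child. For $\gamma=7$, we replace this list by $O(\log\log n)$ hash functions whose descriptions have $O(\log n)$ bits in total.

### 4.2 Indistinguishable Covers

The lower bounds rest on the following idea. To learn whether two branches of length $b+1$ merge, a node must trace a detour of length $2b+2$ on its way to the ego. With fewer spare layers, it cannot tell how many nodes the other branches contain.

Fix integers $1\le b\le D$ and $m\ge1$, and let $k=\lceil D/b\rceil$. The *base graph* $B$ has nodes $(y,i)$, with *level* $y\in\mathbb Z_{7b}$ and *color* $i\in[m]$. Its edges are as follows.

- If $b\mid y$, there is an edge $(y,i)\to(y+1,j)$ for all $i,j\in[m]$, with out-port $j$ and in-port $i$.
- If $b\nmid y$, there is an edge $(y,i)\to(y+1,i)$ for each $i$, with both ports equal to $1$.

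Let $S$ be a prefix-closed set of words over $[m]$ of length at most $k-1$, containing the empty word $\varnothing$. For $t\in\mathbb Z$ and $i\in[m]$, define a permutation $\pi_{t,i}$ of $S$. It swaps $\sigma$ and $\sigma i$ whenever $\sigma i\in S$ and $|\sigma i|\equiv t\pmod 7$, and it fixes all other words. These swaps are disjoint, so $\pi_{t,i}$ is an involution.

The graph $G_S$ has nodes $(\sigma,y,i)$, where $\sigma\in S$ is called the *sheet*. Its edges are
$$
(\sigma,tb,i)\to(\pi_{t,i}(\sigma),\,tb+1,\,j),
\qquad
(\sigma,y,i)\to(\sigma,y+1,i)\quad(b\nmid y),
$$
with ports inherited from $B$. Thus $G_S$ is a *cover* of $B$: forgetting the sheet maps the edges at each node bijectively to the edges at its image, preserving directions and ports. A walk in $B$ has a unique lift once its starting sheet is chosen.

The ego is $r=(\varnothing,0,1)$. For $w\in[m]^k$, put $w^-=w_1\cdots w_{k-1}$ and $v_w=(w^-,D,w_k)$.

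**Proposition 4.2.** *Fix $w\in[m]^k$, and let $S$ range over the sets above that contain $w^-$.*

1. *The node $v_w$ is within distance $D$ of $r$ in $G_S$.*
2. *Let $W$ be a walk in $B$ from $(0,1)$ of length at most $D+2b+1$. Whether its lift from $r$ ends at $v_w$ does not depend on $S$.*
3. *In any Multi-GNN with at most $D+2b+1$ layers, the output at $v_w$ does not depend on $S$.*

There are $m^k$ nodes $v_w$, and any two occur together in a graph with only $O(Dm)$ nodes. All $m^k$ of them therefore need different IDs.

### 4.3 Optimal Node IDs

For $1\le D\le n$ and $T\ge D$, put
$$b=\max\{1,\lfloor (T-D)/2\rfloor\},\qquad k=\lceil D/b\rceil .$$
Note that $T\le D+2b+1$.

**Theorem 4.3.** *We have*
$$\left\lfloor \frac{n}{21D}\right\rfloor^{k}\le R(n,D,T)\le(2n+1)^k .$$
*If $T\ge D+2$, the upper bound improves to $n^k$. In particular, $R(n,D,T)=\Theta(n^k)$ for fixed $D$ and $T$.*

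Fewer than $D$ layers cannot assign IDs at all when $n\ge 2D+1$. On a directed cycle with $2D+1$ nodes, the two nodes farthest from the ego would see identical unmarked paths. Solving $k\le c$ for $T$ now gives exact depth thresholds.

**Corollary 4.3.1.** *Fix integers $1\le c<D$. The least depth $T$ with $R(n,D,T)=O(n^c)$ is exactly $D+2\lceil D/c\rceil$. One layer fewer forces a range of size $\Omega(n^{c+1})$.*

For $c=1$, this shows that the $3D$ rounds of classical tree numbering cannot be reduced even by one. The next theorem allows $D$ to grow linearly with $n$, and it also bounds the hidden states.

**Theorem 4.4.** *There is a $T$-layer Multi-GNN that assigns unique IDs to all nodes within distance $D$ of the ego, and whose IDs and hidden states have*
$$O\big(\log n+k\log(2n/D)\big)$$
*bits. Conversely, if $n\ge132D$, then*
$$\log R^{\mathrm{diam}}(n,D,T)=\Omega\big(\log n+k\log(2n/D)\big).$$
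*The implied constants are absolute.*

If $T\ge(1+\varepsilon)D$, then $b\ge\varepsilon D/3$ and $k\le 3/\varepsilon+1$. This gives the following consequence.

**Corollary 4.4.1.** *For $0<\varepsilon\le1$, a Multi-GNN with $\lceil(1+\varepsilon)D\rceil$ layers and $O(\varepsilon^{-1}\log n)$-bit states assigns unique IDs in all connected directed multigraphs with at most $n$ nodes and diameter at most $D$.*

Both theorems also hold for undirected port-numbered graphs. For the upper bounds, use the ports as labels. For the lower bounds, forget the directions and number each node's former in-links after its out-links. The graphs remain covers of a common base.

### 4.4 Complexity of the Layers

Theorem 4.4 bounds what a node stores and exposes to its neighbors. It does not bound the internal size of the aggregation functions. The next result has somewhat longer IDs but keeps aggregation small as well.

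**Proposition 4.5.** *For $T\ge D+2$, unique IDs within distance $D$ of the ego can be assigned in $T$ layers using only coordinatewise max aggregation. IDs, states, and messages have $O(k\log^2 n)$ bits. Each message is a constant number of integers computed from the sender's state and the ports of the edge.*

## 5 Conclusion

This work gives the optimal quantitative form of the node ID theorem for Multi-GNNs. The exponent of the ID range falls from $D$ to $1$ in explicit steps as the depth grows from $D$ to $3D$. Hidden states need only be a constant factor longer than the shortest possible IDs.

Two gaps remain. The exact exponent is proved for naming the $D$-hop neighborhood of the ego, while under a promise on the diameter we determine the ID length only up to a constant factor. We also do not know whether max aggregation of equally short messages can attain the bound of Theorem 4.4. Our results concern what networks can represent, and we make no claim about training.

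## References

- Abboud, R.; Ceylan, İ. İ.; Grohe, M.; and Lukasiewicz, T. 2021. The surprising power of graph neural networks with random node initialization. *IJCAI*.
- Angluin, D. 1980. Local and global properties in networks of processors. *STOC*.
- Aspnes, J. 2020. Notes on theory of distributed systems. arXiv:2001.04235.
- Bilgi, H. Ç.; and Atasu, K. 2026. MEGA: Message passing neural networks for multigraphs with edge attributes. *TMLR*. arXiv:2412.00241.
- Egressy, B.; von Niederhäusern, L.; Blanuša, J.; Altman, E.; Wattenhofer, R.; and Atasu, K. 2024. Provably powerful graph neural networks for directed multigraphs. *AAAI*. arXiv:2306.11586.
- Elias, P. 1975. Universal codeword sets and representations of the integers. *IEEE Trans. Inf. Theory* 21.
- Fraigniaud, P.; Pelc, A.; Peleg, D.; and Pérennes, S. 2001. Assigning labels in an unknown anonymous network with a leader. *Distributed Computing* 14.
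- Fredman, M. L.; Komlós, J.; and Szemerédi, E. 1984. Storing a sparse table with $O(1)$ worst case access time. *J. ACM* 31.
- Ganesan, A. 2026. A tight expressivity hierarchy for GNN-based entity resolution in master data management. arXiv:2603.27154.
- Gross, J. L.; and Tucker, T. W. 1977. Generating all graph coverings by permutation voltage assignments. *Discrete Math.* 18.
- Jaume, G.; et al. 2019. edGNN: A simple and powerful GNN for directed labeled graphs. arXiv:1904.08745.
- Loukas, A. 2020. What graph neural networks cannot learn: Depth vs width. *ICLR*.
- Rybicki, J.; Verbitsky, O.; and Zhukovskii, M. 2026. What can be computed in average anonymous networks? arXiv:2604.02192.
- Sato, R.; Yamada, M.; and Kashima, H. 2019. Approximation ratios of graph neural networks for combinatorial problems. *NeurIPS*.
- Sleator, D. D.; and Tarjan, R. E. 1983. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26.
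- Soeteman, A.; Benedikt, M.; Grohe, M.; and ten Cate, B. 2026. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882.
- Strahler, A. N. 1957. Quantitative analysis of watershed geomorphology. *Trans. Am. Geophys. Union* 38.
- Yamashita, M.; and Kameda, T. 1996. Computing on anonymous networks, Part I. *IEEE Trans. Parallel Distrib. Syst.* 7.
- You, J.; Gomes-Selman, J.; Ying, R.; and Leskovec, J. 2021. Identity-aware graph neural networks. *AAAI*.

## Appendix A: Proofs

### A.1 Proof of Proposition 4.1

For a node $v$ in a window, let $s(v)$ count the marked nodes of its subtree within the window. Let $\mu\in\{0,1\}$ indicate whether $v$ is marked. Index the children with positive count by their labels $p$ at $v$, and call their counts $s_p$. Then $s(v)=\mu+\sum_p s_p$.

A *table* for $v$ is a string from which each such child, knowing $p$ and $s_p$, can compute an integer offset $o_p$ with the following property:
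$$\text{the intervals }[o_p,\;o_p+s_p^\gamma)\text{ are disjoint subsets of }[\mu,\;s(v)^\gamma).\tag{2}$$

**Schedule.** A node of depth $d$ computes its subtree height, mark, count, and table in layer $2(d_0+b')-d$. For $d=d_0+b'$, this is the layer in which it joins the tree, and it has no children in the window. For smaller $d$, its children finished one layer earlier. All tables are therefore ready after layer $d_0+2b$.

At that time the head takes position $0$. In layer $d+2b$, each node of depth $d>d_0$ with positive count takes its parent's position plus its own offset. By (2) and induction from the leaves, the marked nodes in the subtree of $v$ get distinct positions in
$$[\mathrm{pos}(v),\ \mathrm{pos}(v)+s(v)^\gamma).$$
These positions are the required numbers.

For $\gamma=1$, the table lists the offsets $o_p=\mu+\sum_{p'<p}s_{p'}$. It remains to give a table of $O(\log n)$ bits for $\gamma=7$.

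**Hashing.** We use the following fact of Fredman, Komlós, and Szemerédi (1984). If $A\subseteq[2n]$ and $|A|<K$, then some map into $\{0,\dots,K^2-1\}$ is injective on $A$ and has a description of $O(\log K+\log\log n)$ bits.

We recall the argument. The product of the positive differences of elements of $A$ has at most $K^2\log(2n)$ prime divisors. Hence some prime $q\le(K\log n)^{O(1)}$ divides none of these differences. Consider the maps
$$p\mapsto(\alpha p\bmod q)\bmod K^2,\qquad \alpha\in[q-1].$$
A given pair collides only if its two residues modulo $q$ differ by a nonzero multiple of $K^2$. This happens for at most $2(q-1)/K^2$ values of $\alpha$. There are fewer than $K^2/2$ pairs, so some $\alpha$ gives no collision.

**A short table.** If no child has positive count, there is nothing to do. Otherwise choose a child $p^*$ with the largest count $M$, and give it the interval $[\mu,\mu+M^7)$. Let $L$ be the total count of the other children.

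Put $K_j=2^{2^j-1}$ for $j\ge0$, so that $K_0=1$ and $K_{j+1}=2K_j^2$. Place a child $p\ne p^*$ in *class $j$* if
$$L/K_{j+1}<s_p\le L/K_j .$$
Only classes with $K_j\le L$ can be nonempty, and class $j$ has fewer than $K_{j+1}$ members.

For each such $j$, hash the labels of the class injectively into $K_{j+1}^2=4K_j^4$ slots. Give each slot the length $\min\{M,\lfloor L/K_j\rfloor\}^7$, which is at least $s_p^7$ for every member. Lay out the slots consecutively, class by class, after the interval of $p^*$. The offset of a child is the start of its slot.

The slots have total length at most
$$\sum_j4K_j^4\,M^2(L/K_j)^5=4M^2L^5\sum_j K_j^{-1}\le8M^2L^5 .$$
Since $\binom75=21\ge 8$, we get
$$\mu+M^7+8M^2L^5\le\mu+(M+L)^7\le s(v)^7,$$
which proves (2).

The table consists of $\mu$, $p^*$, $M$, $L$, and the hash functions. Each class used has $2^j\le1+\log n$. The hash functions therefore take $\sum_jO(2^j+\log\log n)=O(\log n)$ bits in total. Apart from its table, a node stores a constant number of integers of size $n^{O(1)}$. ∎

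### A.2 Proof of Proposition 4.2

**Part 1.** Walk forward from $r$ for $D$ steps, choosing the colors $w_1,\dots,w_k$ in turn. For $1\le t<k$, the step out of level $tb$ changes the sheet from $w_1\cdots w_{t-1}$ to $w_1\cdots w_t$. No other step changes the sheet, so the walk ends at $v_w$.

**Part 2.** We may assume that $W$ ends at $(D,w_k)$. Its *height* at any moment is the number of forward steps so far minus the number of backward steps. The height is an integer congruent to the level modulo $7b$. We show that the lift ends at $v_w$ if and only if both of the following hold:

- **(a)** The final height is $D$.
- **(b)** For $1\le t<k$, the color $i_t$ of the node from which $W$ first steps to height $tb+1$ equals $w_t$.

Neither condition mentions $S$, so this proves Part 2.

*Condition (a) is necessary.* Suppose that the lift ends at $v_w$. Each step changes the length of the sheet by at most one. For $1\le t<k$, consider the first step that enters a sheet of length $t$. These steps occur in order of $t$. The $t$-th of them applies some $\pi_{t,i}$, so the height at its midpoint is congruent to $tb+\frac12$ modulo $7b$.

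Cut the walk at these midpoints into $k$ pieces. Put
$$z_0=0,\qquad z_t=tb+\tfrac12\quad(1\le t<k),\qquad z_k=D,$$
and let $g_t=z_t-z_{t-1}$. Then $0<g_t\le b+\frac12$ and $\sum_t g_t=D$.

The height change along piece $t$ is congruent to $g_t$ modulo $7b$, so the piece has length at least $g_t$. If the change is not equal to $g_t$, the length is at least $7b-g_t\ge g_t+5b-1$. In that case $W$ has length at least $D+5b-1>D+2b+1$, a contradiction. Thus every change equals $g_t$, and (a) holds.

*Given (a), the lift ends at $v_w$ exactly when (b) holds.* A walk with final height $D$ and length at most $D+2b+1$ has at most $b$ backward steps. Its height never falls more than $b$ below an earlier value, and it never exceeds $D+b\le(k+1)b$.

For $0\le t<k$, let $\sigma_t$ be the sheet on first arrival at height $tb+1$. Before the first arrival at height $1$, all heights lie in $[-b,0]$. Up to and including that arrival, only permutations $\pi_{-1,i}$ and $\pi_{0,i}$ are applied. These fix $\varnothing$, so $\sigma_0=\varnothing$.

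Now consider the period that starts on first arrival at height $tb+1$. It ends just before the first arrival at height $(t+1)b+1$, or at the end of the walk if there is no such arrival. During this period, all heights lie in $[(t-1)b+1,(t+1)b]$. Only steps between heights $tb$ and $tb+1$ can change the sheet.

If the walk descends to a node of height $tb$ and color $i$, it applies $\pi_{t,i}$. It then stays on color $i$ until it returns to height $tb+1$, because it cannot reach height $(t-1)b$. The return applies $\pi_{t,i}$ again and restores the sheet. So the sheet is $\sigma_t$ whenever the height exceeds $tb$ during this period. It follows that
$$\sigma_t=\pi_{t,i_t}(\sigma_{t-1})\qquad(1\le t<k).\tag{3}$$

If the walk never reaches height $kb+1$, its final sheet is $\sigma_{k-1}$, since $D>(k-1)b$. If it does reach that height, all later heights lie in $[(k-1)b+1,(k+1)b]$. The final sheet is then obtained from $\sigma_{k-1}$ by permutations $\pi_{k,i}$. These fix $w^-$, since $S$ has no word of length $k$. In both cases, the final sheet is $w^-$ if and only if $\sigma_{k-1}=w^-$.

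A step in (3) can lengthen the word only by appending $i_t$. Hence $\sigma_{k-1}=w^-$ forces $i_t=w_t$ for all $1\le t<k$. The converse holds because every prefix of $w^-$ is in $S$.

**Part 3.** We use a standard fact about covers. Let $v$ and $v'$ lie over the same base node in two covers, each with an ego. Suppose that every base walk of length at most $T$ from that node lifts to a walk ending at the ego either from both $v$ and $v'$, or from neither. Then $h^{(T)}(v)=h^{(T)}(v')$.

For $T=0$, this follows by taking the empty walk. For $T>0$, the pair $v,v'$ and all pairs of corresponding neighbors satisfy the hypothesis for $T-1$. By induction, layer $T$ receives the same inputs at $v$ and $v'$.

Part 2, applied to reversed walks, gives the hypothesis for the copies of $v_w$ in any two of the graphs $G_S$. ∎

### A.3 Proof of Theorem 4.3

**Upper bound.** If $T\le D+1$, then $k=D$, and we use the construction of Egressy et al. Each node appends its parent's label for it to its parent's ID. Padding with zeros gives distinct elements of $\{0,\dots,2n\}^D$.

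If $T\ge D+2$, then $D+2b\le T$. Apply Proposition 4.1 in parallel to the windows of height $b$ with heads at depths $0,b,\dots,(k-1)b$. Mark all nodes and take $\gamma=1$.

The ego's ID is the zero vector in $\{0,\dots,n-1\}^k$. In layer $d+2b$, a node of depth $d\in((j-1)b,jb]$ copies its parent's ID. It then overwrites coordinate $j$ with its own number in the window headed at depth $(j-1)b$.

This number is nonzero, so the last nonzero coordinate of the ID determines $j$. Coordinates $1,\dots,j$ successively determine the ancestors at depths $b,\dots,(j-1)b$ and then the node itself. The IDs are therefore distinct, and $R(n,D,T)\le n^k$.

**Lower bound.** If $b>D$, then $k=1$ and (1) suffices. Otherwise let $m=\lfloor n/(21D)\rfloor$, which we may assume is positive. Fix a correct network with $T\le D+2b+1$ layers. By Proposition 4.2, its output at $v_w$ is a value $f(w)$ that does not depend on $S$.

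For distinct $w,w'\in[m]^k$, let $S$ consist of all prefixes of $w^-$ and $(w')^-$. Then $|S|\le2k-1$. Since $(k-1)b<D$ and $b\le D$, the number of nodes of $G_S$ is at most
$$7bm(2k-1)\le21Dm\le n .$$
The nodes $v_w$ and $v_{w'}$ are distinct and lie within distance $D$ of the ego. Hence $f(w)\ne f(w')$, and the network uses at least $m^k$ IDs. ∎

### A.4 Proof of Theorem 4.4

**Upper bound.** A positive integer $x$ has a prefix-free code of at most $2\log x+1$ bits (Elias 1975). By concavity of the logarithm, a list of at most $K$ positive integers with sum at most $Y$ is thus encoded in
$$O\big(K\log(2+Y/K)\big)\tag{4}$$
bits.

Suppose first that $b=1$, so $k=D$. As the ID of a node, use the list of parents' labels along its tree path. This is a shortest path, so every node of the graph is adjacent to at most three of its nodes. The degrees along the path sum to at most $3n$, and the labels sum to at most $6n$. Now (4) gives $O(D\log(2n/D))$ bits.

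Suppose next that $b\ge2$, and let $\ell=\lfloor b/2\rfloor\ge b/3$. Call a tree node a *gate* if it is the ego, or if its depth is a multiple of $\ell$ and it has a descendant $\ell$ levels below it.

For each gate other than the ego, choose a downward path of $\ell$ nodes starting at one of its children. Gates at equal depths have disjoint subtrees, and gates at different depths use disjoint ranges of depths. These paths are therefore disjoint, and there are at most $n/\ell$ gates besides the ego.

Consider the windows of height $2\ell$ with heads at depths divisible by $\ell$. Every node lies in at most three of them. Apply Proposition 4.1 to them twice, with $\gamma=7$:

- The *local numbering* marks all nodes.
- The *gate numbering* marks the gates exactly $\ell$ levels below the head. This mark is determined by the depth and the subtree height within the window.

Together these use $O(\log n)$ bits per node.

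The *name* of a gate is the list of gate numbers, each increased by one, of the gates on its tree path other than the ego. The ancestor $\ell$ levels above a non-ego gate is again a gate. By induction on depth, distinct gates therefore have distinct names.

For any tree node $v$, let $a(v)$ be the deepest gate on its tree path. It lies fewer than $2\ell$ levels above $v$. Give $v$ the ID
$$\big(\text{name of }a(v),\ \text{local number of }v\text{ in the window headed by }a(v)\big).$$
These IDs are distinct.

A node of depth $d$ computes its ID in layer $d+2b\le T$. It copies the name held by its parent and extends it if it is a gate itself. The number of entries in the name tells it which window to use for the local number.

A name has at most $D/\ell\le3k$ entries. Its $j$-th entry is at most $x_j^7$, where $x_j$ counts the marked gates in the corresponding window. These gates lie at different depths for different $j$, so $\sum_jx_j\le n/\ell$. Taking seventh powers increases the bound on code lengths by a factor of at most seven. Since $3k\ell\ge D$, (4) bounds the length of the name by $O(k\log(2n/D))$. All other stored data take $O(\log n)$ bits.

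**Lower bound.** Put $\beta=b+1\le2b$. If $D<30\beta$, then $k\le60$ and (1) proves the claim. Otherwise let $\kappa\ge14$ be the largest multiple of $14$ with $(\kappa+16)\beta\le D$. Set
$$\Lambda=\lfloor(D-\kappa\beta)/2\rfloor,\qquad m=\lfloor n/(44D)\rfloor\ge3 .$$
By maximality of $\kappa$, we have $D<(\kappa+30)\beta$. Therefore
$$8\beta\le\Lambda<15\beta,\qquad D-1\le\kappa\beta+2\Lambda\le D,\qquad k\le2\kappa+60 .$$

Use the construction of Section 4.2 with $(\beta,\kappa\beta,\kappa)$ in place of $(b,D,k)$. Consider the words $w\in[m]^\kappa$ whose first $\kappa/2$ letters are $2$, whose last letter is $1$, and whose other letters lie in $\{2,\dots,m\}$. There are $(m-1)^{\kappa/2-1}$ such words. For two of them, let $S$ be the set of their proper prefixes. No word in $S$ contains the letter $1$, so every $\pi_{t,1}$ is the identity.

Call $(\sigma,0,1)$ the *foot* of sheet $\sigma$. Both $r$ and $v_w$ are feet. Attach to every foot an outgoing directed path of $\Lambda$ new nodes, called its *tail*. Use out-port $m+1$ at the foot and port $1$ everywhere else on the tail. The resulting graph $\widehat G_S$ covers the graph $\widehat B$ obtained by attaching one tail to $B$.

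Move the ego to the tip of the tail at $r$, and let $\hat v_w$ be the tip of the tail at $v_w$. The number of nodes of $\widehat G_S$ is at most
$$2\kappa(7\beta m+15\beta)\le44Dm\le n .$$

*The graph is connected and has diameter at most $D$.* A node outside the tails reaches a foot within $8\beta\le\Lambda$ forward steps by choosing color $1$ at every opportunity. So every node is within distance $\Lambda$ of a foot. It remains to show that any two feet are within distance $\kappa\beta$.

Let $\tau$ be a prefix of $\sigma\in S$. Walk forward for $\kappa\beta$ steps from the foot of $\tau$. As the $t$-th color, choose the $t$-th letter of $\sigma$ if $|\tau|<t\le|\sigma|$, and choose $1$ otherwise. This walk ends at the foot of $\sigma$.

If $|\tau|=\kappa/2$, the first half of this walk is closed, because $7$ divides $\kappa/2$. In that case $\kappa\beta/2$ steps suffice. For any two words of $S$, either one is a prefix of the other, or both extend the common prefix of length $\kappa/2$. In either case their feet are within distance $\kappa\beta$.

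*The output at $\hat v_w$ does not depend on $S$.* We have
$$T\le D+2b+1\le\kappa\beta+2\Lambda+2\beta .$$
Take a walk of length at most $T$ in $\widehat B$ that starts and ends at the tip, and lift it from the ego. If it stays on the tail, the lift stays in sheet $\varnothing$ and does not end at $\hat v_w$.

Otherwise the walk has at least $2\Lambda$ steps on tail edges. Deleting all such steps leaves a closed walk in $B$ of length at most $\kappa\beta+2\beta$ with the same changes of sheet. By Part 2 of Proposition 4.2, whether the lift ends at $\hat v_w$ does not depend on $S$. The fact about covers in Appendix A.2 then shows that the output at $\hat v_w$ does not depend on $S$.

Any two of the nodes $\hat v_w$ occur together in an admissible input, so all their outputs differ. Hence
$$\log R^{\mathrm{diam}}(n,D,T)\ge(\kappa/2-1)\log(m-1)=\Omega\big(k\log(2n/D)\big).$$
Together with (1), this proves the lower bound. ∎

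### A.5 Proof of Proposition 4.5

Use the windows of height $b$ with heads at depths $0,b,\dots,(k-1)b$, and the schedule of Appendix A.1. Within a window, give each node its Strahler rank (Strahler 1957). A leaf has rank $0$. Any other node takes the largest rank of its children, plus one if at least two children attain it. By induction, a node of rank $\rho$ has at least $2^\rho$ nodes in its subtree, so $\rho\le\log n$.

Each node *prefers* the child with the largest label among its children of largest rank. The rank drops strictly along an edge to any other child. A tree path therefore has at most $\log n$ non-preferred edges in each window.

The ID of a node consists of its depth, together with the depth and the parent's label of every non-preferred edge on its tree path. These data determine the path, so the IDs are distinct. They have $O(k\log^2n)$ bits.

It remains to implement the three passes by max aggregation. Encode tuples as positive integers in lexicographic order, let $0$ mean that no message is sent, and use separate coordinates for the passes. The update takes the maximum of the incoming and outgoing aggregates.

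- *Building the tree.* In layer $d$, each node of depth $d-1$ sends the pair (receiver's label, sender's label). The maximum selects the parent link.
- *Upward pass.* A child of rank $\rho$ sends $(\rho,p)$ and $(\rho,2n-p)$ on its parent link only, where $p$ is the parent's label for that link. The two maxima reveal the largest rank and the largest and smallest labels attaining it. These determine the parent's rank and preferred child.
- *Downward pass.* In layer $d+2b$, each node of depth $d-1$ sends the receiver's label, followed by its own ID and its preferred label. At a node of depth $d$, the maximum is the parent's message, from which the node computes its ID.

Repeated messages on parallel edges do not change a maximum. All IDs are ready after $D+2b\le T$ layers. ∎
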